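\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{Def}[teo]{Definition}
\def\R{\mathbb R}
\def\M{\mathcal M}
\def\D{\mathcal D}
\def\Y{\mathcal Y}
\def\T{\mathcal T}
\def\var{\varepsilon}
\def\bu{\mathbf u}
\def\bw{\mathbf w}
\def\bU{\mathbf U}
\def\e{\mathbf e}
\title{Sharp H\"older Estimates for Generic Discrete-Time Stochastic Control under an Adherence Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider control problems with $N$ steps, $m$ state variables, finitely valued disturbances and
state-dependent inequality constraints on compact control manifolds. We keep the adherence condition
of Papi and Sbaraglia, which allows dependent constraints, and drop their bound on the derivatives.
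For generic smooth data and Lipschitz rewards, the value functions are then locally H\"older
continuous with exponent $1/\min(m+1,2^N)$. If the disturbance takes at least two values, an open set
of problems shows that no larger exponent holds for all the value functions. For deterministic
problems with running rewards, the optimal exponent is $1/\min(m+1,N+1)$.
\end{abstract}

\begin{quote}\small
{\bf Key words.} Dynamic programming, State-dependent constraints, H\"older regularity,
Multifunctions, Transversality.\\
{\bf AMS subject classifications.} 49L20, 49N60, 90C15, 90C31.
\end{quote}

\vspace*{12pt}

The subject of this paper is the regularity of the value function of a {\em discrete-time stochastic
control problem} whose constraints may be degenerate. Our purpose is to find the exact H\"older
exponent which can be guaranteed for generic smooth data.

Papi and Sbaraglia \cite{PS} treat degenerate constraints by means of two hypotheses. The first is an
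{\em adherence condition}: every admissible control is a limit of admissible controls which avoid the
singular set of the constraints. The second is a uniform bound on the derivatives off that set. The
second hypothesis turns out to fail for generic smooth data, so it is natural to ask how much of
their Lipschitz estimate can be recovered from the first alone.

Let the disturbances be finitely valued and the data generic. We show that the adherence condition
makes each admissible control set $\frac12$-H\"older in the state. Iterating over $N$ steps gives the
exponent $2^{-N}$. With two or more outcomes, this loss really occurs on an open set of problems, as
long as $2^N\le m+1$, where $m$ is the number of state variables. Then it stops: the exponent never
falls below $1/(m+1)$, whatever the horizon and the number of controls, constraints and outcomes.
Without disturbances the same floor is reached, for problems with running rewards, after $m$ steps
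instead of about $\log_2m$. The precise form of the adherence condition matters. For generic data it
forces the dimension of the control manifold to be at least $m$ plus the number of constraints, and
the result is false if we only ask the admissible sets to be continuous.

Under a constraint qualification, Lipschitz stability goes back to Robinson \cite{Rob}; for multistage
problems with Lipschitz admissible sets see \cite{ACT}. Degenerate static problems are studied through
second order conditions in \cite{Aru,GK}. For polynomial data there are H\"older exponents which
depend on the degree and on the total number of variables \cite{Kol,LMNP}. Generic static problems
with one or a few parameters are classified in \cite{JJT,HHT}. Such genericity results do not apply to
a control problem viewed as one large program, because a constraint cannot depend on later controls
and the same functions recur in every scenario. Our use of jet transversality follows \cite{JJT}.
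Dimension counts for abnormal multipliers are familiar in geometric control \cite{CJT}, and repeated
squaring is the classical source of small exponents, see \cite{Kol}.

Section \ref{model} describes the model and Section \ref{notations} fixes the notations. Section
\ref{reg} states the main results and proves the H\"older estimate, and Section \ref{opt} proves its
optimality. Section \ref{ex} contains the example with continuous admissible sets.

\section{The Control Model}\label{model}

Fix $m,N\ge1$. For $0\le k<N$, fix an integer $j_k\ge1$ and a compact $C^\infty$ submanifold $\M_k$ of
a Euclidean space, without boundary and of dimension $d_k\geq1$. The disturbances $y_k$ are independent
and take each value in $\Y=\{1,\dots,s\}$ with positive probability. A {\em datum} is a family of
$C^\infty$ maps
$$
c^k:\M_k\times\R^m\to\R^{j_k},\qquad f_k:\R^m\times\M_k\times\Y\to\R^m,\qquad 0\le k<N.
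$$
The dynamics is $x_{k+1}=f_k(x_k,u_k,y_k)$, with $u_k$ in
$U_k(x_k):=\{u\in\M_k:c^k(u,x_k)\le0\}$. Given a terminal reward $g$ and running rewards $r_k$, the
value functions are
\begin{equation}\label{DP}
J_N=g,\qquad J_k(x)=\max_{u\in U_k(x)}\big\{r_k(x,u)+\mathbb E[J_{k+1}(f_k(x,u,y_k))]\big\}.
\end{equation}
Let $X_0,\dots,X_N\subset\R^m$ be nonempty state spaces. The singular set of \cite{PS} is, for smooth
data,
$$
\D_k=\{u\in\M_k:\ \text{for some }x\in X_k,\ u\in U_k(x)\text{ and }d_uc^k(u,x)\text{ is not onto}\}.
$$

\begin{Def}
The {\bf adherence condition} $(H)$ holds if, for every $k<N$, we have
$f_k(X_k\times\M_k\times\Y)\subset X_{k+1}$ and, for every $x\in X_k$, the set $U_k(x)$ is nonempty
and $U_k(x)\setminus\D_k$ is dense in it.
\end{Def}

These are the hypotheses $i)$ and $ii)$ of \cite[Theorem 4.1]{PS}, except that $\D_k$ need not be
closed. The hypothesis $iv)$ of Theorems 4.1 and 4.2 of \cite{PS} implies that, for some constant
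$\tau$,
\begin{equation}\label{tau}
|\lambda\,d_xc^k|\le\tau\,|\lambda\,d_uc^k|\qquad\forall\,\lambda\in\R^{j_k},\ x\in X_k,\
u\in U_k(x)\setminus\D_k .
\end{equation}
This is the bound we do not assume.

\section{Notations and Definitions}\label{notations}

\begin{enumerate}
\item Spaces of smooth maps, and the space of data, carry the topology of locally uniform convergence
of all derivatives. They are Baire spaces. A property is {\em generic} if it holds on a countable
intersection of dense open sets.
\item We write $\dim A\le t$ if $A$ is covered by countably many smooth images of manifolds of
dimension at most $t$. For $t<0$ this means $A=\emptyset$.
\item Multipliers are row vectors. When the time is understood we write $c$ for $c^k$, $f_y$ for
$f_k(\cdot,\cdot,y)$, and $d,j$ for $d_k,j_k$. We set $c_I=(c_i)_{i\in I}$.
\item A {\em node} of time $l$ is a word $\nu\in\Y^l$, and its children are the words $\nu y$. The
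subtree of $\nu$ consists of $\nu$ and its descendants. A {\em strategy} $\bu=(u_\nu)$ assigns a
control to each node of time less than $N$. Together with an initial state $x$, it determines states
$x_\nu$. We denote by $\bU(x)$ the compact set of strategies such that $c(u_\nu,x_\nu)\le0$ for all
$\nu$, and by $d_H$ the Hausdorff distance.
\item We set
$$
K_N=\min(m+1,\,2^N)\ \text{ if }s\ge2,\qquad K_N=\min(m+1,\,N+1)\ \text{ if }s=1 .
$$
\end{enumerate}

We use Thom's transversality theorem (see \cite[Chapter 3]{Hir}) with auxiliary parameters.

\begin{teo}\label{thom}
Let $Z,B$ be manifolds and let $W$ be a submanifold of codimension $e$ of $J^r(Z,\R^a)\times B$, where
$J^r$ is the space of $r$-jets. For generic $F\in C^\infty(Z,\R^a)$, the map $(z,b)\mapsto(j^rF(z),b)$
is transversal to $W$. Hence the preimage of $W$ is empty or is a manifold of dimension
$\dim Z+\dim B-e$.
\end{teo}

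The parameter $b$ does not affect the usual proof. Density follows by embedding $Z$, adding to $F$ a
polynomial of degree at most $r$, and applying Sard's theorem. Transversality on compact parts of
$Z\times B$ and $W$ is an open condition.

\section{The H\"older Regularity of the Value Function}\label{reg}

We begin with the multifunction of admissible strategies.

\begin{teo}\label{multi}
For a generic datum the following holds. If the $X_k$ are open and satisfy $(H)$, then $\bU$ is
locally $d_H$-H\"older continuous on $X_0$ with exponent $1/K_N$.
\end{teo}

\begin{teo}\label{value}
For a generic datum the following holds. If the $X_k$ are open and satisfy $(H)$, and the rewards are
Lipschitz continuous, then each $J_k$, $k<N$, is locally H\"older continuous on $X_k$ with exponent
$1/K_{N-k}$. In particular all the value functions have exponent $1/K_N$.
\end{teo}

The next result shows that no other choice of the generic set gives a better common exponent.

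\begin{teo}\label{sharp}
Let $m,N,s\ge1$ and $d>m$. Let $j_k=1$ and let $\M_k$ be a $d$-dimensional sphere for every $k$. There
are closed balls $X_k$ and a nonempty open set $\mathcal O$ of data such that, for every datum in
$\mathcal O$:
\begin{description}
\item[$i)$] $(H)$ holds for these balls, with $\D_k$ closed, and also for their interiors;
\item[$ii)$] there are Lipschitz rewards, a time $k$ and an interior point $x^*$ of $X_k$ such that
$$
\limsup_{x,x'\to x^*}\frac{|J_k(x)-J_k(x')|}{|x-x'|^{1/K_N}}>0 .
$$
\end{description}
Here $k=N-N'$, where $N'$ is the least integer with $K_{N'}=K_N$. If $s\ge2$, the running rewards can
be taken to be zero.
\end{teo}

We do not claim optimality for deterministic problems with a terminal reward only. We first deduce
Theorem \ref{value} from Theorem \ref{multi}.

\begin{proof}[Proof of Theorem \ref{value}]
It suffices to treat $k=0$. By (\ref{DP}), $J_0(x)$ is the maximum over $\bu\in\bU(x)$ of the expected
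total reward, which is locally Lipschitz in $(x,\bu)$. As in \cite[Proposition 2.1]{PS}, we get locally
$|J_0(x)-J_0(x')|\le C\big(|x-x'|+d_H(\bU(x),\bU(x'))\big)$.
\end{proof}

Theorem \ref{multi} rests on two lemmas. The first describes what $(H)$ means at a single step.

\begin{lem}\label{one}
For a generic datum, if the $X_k$ are open and satisfy $(H)$, then for every $k<N$:
\begin{description}
\item[$a)$] $d_k\ge m+j_k$;
\item[$b)$] the bound (\ref{tau}) fails for every $\tau$;
\item[$c)$] let $x\in X_k$, $u\in U_k(x)$, and let $I$ be the set of active constraints. If the left
kernel of $d_uc_I$ is spanned by a nonzero $\lambda\ge0$, then the Hessian of $\lambda c_I(\cdot,x)$
at its critical point $u$ takes a negative value on $\ker d_uc_I$.
\end{description}
\end{lem}

The second lemma limits the number of degeneracies which can interact. For a set of indices $I$,
$\lambda\in\R^I$ and covectors $p,p_y\in\R^m$, consider at a point $(x,u)$ of time $k$ the adjoint
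equations
\begin{gather}
c_I=0,\qquad \lambda\,d_uc_I+\sum_yp_y\,d_uf_y=0,\label{A1}\\
p=\lambda\,d_xc_I+\sum_yp_y\,d_xf_y.\label{A2}
\end{gather}
We define sets $A_k^q\subset\R^m\times\R^m$, $q\ge0$, and denote by $S_k^q$ their projections on the
first factor. Let $A_N^0=\R^m\times\{0\}$ and $A_N^q=\emptyset$ for $q\ge1$. For $k<N$, we put
$(x,p)\in A_k^q$ if (\ref{A1})--(\ref{A2}) hold for some $u,I,\lambda,(p_y)$ which obey one of the
following rules, for some integers $q_y\ge0$:
\begin{description}
\item[$(\alpha)$] $(f_y(x,u),p_y)\in A_{k+1}^{q_y}$ for all $y$, and $q=\sum_yq_y$;
\item[$(\beta)$] some entry of $\lambda$ equals $1$, $p_y=0$ and $f_y(x,u)\in S_{k+1}^{q_y}$ for all
$y$, and $q=1+\sum_yq_y$.
\end{description}
Thus $(\alpha)$ transports multipliers backward, while $(\beta)$ records a new degeneracy placed
before old ones. Taking $I=\emptyset$, we see that $A_k^0\supset\R^m\times\{0\}$.

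\begin{lem}\label{count}
For a generic datum and every $k$:
\begin{description}
\item[$a)$] $A_k^q=\emptyset$ for $q>m$;
\item[$b)$] if $(x,p)\in A_k^q$ and $q\ge1$, then $p\ne0$;
\item[$c)$] let $k<N$ and $d_k\ge m+j_k$. If $\lambda'd_uc_I=0$ at $(x,u)$ with $\lambda'\ne0$, then
every solution $(\lambda,(p_y))$ of (\ref{A1}) with all $(f_y,p_y)\in A^0_{k+1}$ is a multiple of
$(\lambda',0)$.
\end{description}
\end{lem}

We postpone the proofs of the lemmas and show how they give the theorem.

\begin{proof}[Proof of Theorem \ref{multi}]
Fix a reference pair $\bar x\in X_0$, $\bar\bu\in\bU(\bar x)$. Since $\bU$ has closed graph and takes
values in a compact space, it is enough to prove that
\begin{equation}\label{loc}
\operatorname{dist}(\bu,\bU(x'))\le C|x-x'|^{1/K_N}
\end{equation}
for $x,x'$ near $\bar x$ and $\bu\in\bU(x)$ near $\bar\bu$. Constraints which are inactive at the
reference pair can be ignored.

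Let $G^\nu$ be the vector of the active constraints in the subtree of $\nu$, as a function of the
state at $\nu$ and of the controls in the subtree. Let
$\Lambda^\nu=\{\lambda:\lambda\,d_{\bu}G^\nu=0\}$, the derivative being taken at the reference pair.
We call $\nu$ {\em singular} if the active constraints at $\nu$ itself have dependent gradients with
respect to $u_\nu$.

\medskip
{\bf (Structure of the multipliers).}
Let $\lambda\in\Lambda^\nu$. Its restriction to the subtree of a descendant $\mu$ belongs to
$\Lambda^\mu$, because the controls in that subtree affect no other constraint. Let $p_\mu$ be the
product of this restriction with $d_xG^\mu$. By the chain rule, these covectors satisfy
(\ref{A1})--(\ref{A2}) at every node. Hence $(\bar x_\mu,p_\mu)\in A^0$, where we omit the time index.

If $\lambda\ne0$, then $p_\nu\ne0$. Indeed, take a node $\mu$ of greatest time at which $\lambda$ has
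a nonzero entry, and rescale this entry to $1$. Rule $(\beta)$ gives $(\bar x_\mu,p_\mu)\in A^1$. Rule
$(\alpha)$ then gives $(\bar x_\nu,p_\nu)\in A^1$, and Lemma \ref{count} $b)$ applies.

Now let $\mu$ be singular, and let $\lambda^\mu\neq0$ be a linear relation among the gradients of its
own active constraints. By Lemma \ref{one} $a)$ and Lemma \ref{count} $c)$, every element of
$\Lambda^\mu$ is proportional to $\lambda^\mu$ at $\mu$ and has all $p_{\mu y}=0$. It therefore
vanishes on the subtrees of the children. So
\begin{equation}\label{line}
\Lambda^\mu=\R\lambda^\mu .
\end{equation}
Normalize one entry of $\lambda^\mu$ to $1$, and call the corresponding constraint $\varphi_\mu$ the
{\em pivot} of $\mu$.

For any node $\nu$, consider the singular nodes of its subtree which have no singular ancestor in that
subtree. If $\lambda\in\Lambda^\nu$ vanishes at their pivots, it vanishes on their subtrees by
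(\ref{line}). Then $\lambda=0$, since a node of greatest time carrying a nonzero entry would be
singular. We can thus select a set $B(\nu)$ of these nodes whose pivot entries are linear coordinates
on $\Lambda^\nu$. The nodes of $B(\nu)$ have disjoint subtrees. Deleting their pivots from $G^\nu$, we
obtain a system $\hat G^\nu$ such that
\begin{equation}\label{onto}
d_{\bu}\hat G^\nu\text{ is onto.}
\end{equation}
Note that $B(\mu)=\{\mu\}$ if $\mu$ is singular.

\medskip
{\bf (The order of a singular node).}
For $\mu$ singular, let $B'(\mu)=\bigcup_yB(\mu y)$. Define, backward in time,
$$
n(\mu)=1+\sum_{\rho\in B'(\mu)}n(\rho),\qquad \kappa(\mu)=\kappa_1+\kappa_2,
$$
where $\kappa_1\ge\kappa_2$ are the two largest terms of the list formed by $1$, $1$ and the numbers
$\kappa(\rho)$, $\rho\in B'(\mu)$. By induction, $\kappa(\mu)\le n(\mu)+1$, and
$\kappa(\mu)\le2^{N-l}$ if $\mu$ has time $l$. If $s=1$, then $n(\mu)\le N$.

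Put $q(\nu)=\sum_{\mu\in B(\nu)}n(\mu)$. We claim that $\bar x_\nu\in S^{q(\nu)}$. This is clear at
time $N$. Assume it at all times later than that of $\nu$, and take the $\lambda\in\Lambda^\nu$ whose
pivot entries on $B(\nu)$ are all $1$. For $\mu\in B(\nu)$, rule $(\beta)$ and (\ref{line}) give
$(\bar x_\mu,p_\mu)\in A^{n(\mu)}$. Rule $(\alpha)$ adds up these indices on the way back to $\nu$,
which proves the claim. By Lemma \ref{count} $a)$, $n(\mu)=q(\mu)\le m$ for every singular $\mu$.
Therefore
\begin{equation}\label{order}
\kappa(\mu)\le K_N .
\end{equation}

\medskip
{\bf (Restoring a pivot).}
We prove the following by backward induction. {\em Let $\mu$ be singular and $\var>0$ small. Suppose
that, at a point near the reference pair, $\hat G^\mu\le0$ and $\varphi_\mu\le\var^{\kappa(\mu)}$.
Then we can obtain $G^\mu\le0$ by changing the controls in the subtree of $\mu$ by $O(\var)$.} The
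constants are uniform near the reference pair. By rescaling $\var$, the same conclusion then holds if
$\varphi_\mu\le O(\var^{\kappa(\mu)})$.

By (\ref{onto}), the components of $\hat G^\mu$ are part of a system of local coordinates for the
controls, which depends smoothly on the state. We move along straight lines in these coordinates,
keeping the state at $\mu$ fixed.

Suppose first that $\lambda^\mu_i<0$ for some $i$. Decrease the $i$-th constraint of $\mu$ at unit
speed, and keep the other coordinates fixed. At the reference pair $\varphi_\mu$ has derivative
$\lambda_i^\mu<0$ along this line. So a step of size $O(\var^{\kappa(\mu)})$ suffices.

Suppose now that $\lambda^\mu\ge0$. Let $T$ be the space of the directions which keep fixed all the
components of $\hat G^\mu$ other than the pivots of $B'(\mu)$. By (\ref{onto}) for the children of
$\mu$, the map $\bw\mapsto w_\mu$ sends $T$ onto $\ker d_uc_I$ at the reference pair, where $I$ is the
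active set at $\mu$. By Lemma \ref{one} $c)$, the Hessian of $\lambda^\mu c_I$ is negative at $w_\mu$
for all $\bw$ in a nonempty, open, symmetric subset of $T$. Choose $\bw$ in this subset. If
$B'(\mu)\ne\emptyset$, let $\rho_1\in B'(\mu)$ have order $\kappa_1$; we can then require also that
the coordinate $\varphi_{\rho_1}$ decreases along $\bw$.

Let $\varphi(t)$ be the value of $\varphi_\mu$ after a step $t\bw$ from the given point. It differs by
a constant from $\lambda^\mu c_I$, whose first derivative in $u_\mu$ vanishes at the reference pair.
Hence $\varphi''\le-2\omega$ nearby, for some $\omega>0$. Let $a=\omega^{-1/2}\var^{\kappa_1}$ and
$b=\omega^{-1/2}\var^{\kappa_2}$. Since $\varphi(t)+\omega t^2$ is concave,
$$
\frac{b\,\varphi(-a)+a\,\varphi(b)}{a+b}\le\varphi(0)-\omega ab\le0 .
$$
So one of the steps $t=-a$, $t=b$ restores $\varphi_\mu$. Only the pivots of $B'(\mu)$ can now be
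violated. If $t=-a$, they are at most $O(\var^{\kappa_1})$. If $t=b$, then $\varphi_{\rho_1}\le0$ and
the others are at most $O(\var^{\kappa_2})$. In both cases $\varphi_\rho\le O(\var^{\kappa(\rho)})$
for all $\rho\in B'(\mu)$. We conclude by applying the induction hypothesis in their disjoint
subtrees.

\medskip
{\bf (Conclusion).}
Let $x,x',\bu$ be as in (\ref{loc}). By (\ref{onto}) at the root and the Implicit Function Theorem, a
change of $\bu$ of size $O(|x-x'|)$ gives $\hat G$ the same value at $x'$ as it had at $x$. The
deleted pivots are then at most $O(|x-x'|)$. We restore them by the previous step, and (\ref{order})
gives (\ref{loc}).
\end{proof}

It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma \ref{one}]
By Theorem \ref{thom}, generically
$\Sigma=\{(x,u,\lambda):|\lambda|=1,\ \lambda\,d_uc=0\}$ is a manifold of dimension $m+j-1$. Let
$\Sigma'$ be its open subset where $x\in X_k$ and $c<0$. This subset is not empty. Indeed, for
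$x\in X_k$, $(H)$ gives an admissible control at which $d_uc$ is onto, so the minimum of
$\max_ic_i(\cdot,x)$ over $\M_k$ is negative. At a minimum point $d_uc$ cannot be onto.

$a)$ Suppose $d\le m+j-1$. The derivative of $\lambda\,d_uc$ with respect to $(x,\lambda)$ is a
$d\times(m+j-1)$ matrix. For fixed $\lambda$, its entries and those of $\lambda\,d_uc$ are independent
linear functions of the $2$-jet of $c$. The matrices of rank less than $d$ form finitely many
submanifolds of positive codimension. So, generically, the rank is $d$ on a dense subset of $\Sigma$,
and hence at some $(x,u,\lambda)\in\Sigma'$. By the Implicit Function Theorem, the projection of
$\Sigma'$ on $\M_k$ contains a neighborhood of $u$. Thus $u\in U_k(x)$ is interior to $\D_k$, contrary
to $(H)$.

$b)$ By $(H)$ and continuity, (\ref{tau}) would give $\lambda\,d_xc=0$ on all of $\Sigma'$.
Generically these $m$ further equations define a manifold of dimension $j-1<\dim\Sigma'$.

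$c)$ Let $W$ be the manifold of the $2$-jets with $c_I=0$ and $d_uc_I$ of rank $|I|-1$. Locally on
$W$, normalize one entry of the multiplier $\lambda$ to $1$, and let $\mathcal H$ be the matrix of the
Hessian of $\lambda c_I$ in a smooth frame of $\ker d_uc_I$. The remaining entries of $\lambda$ and
the symmetric matrix $\mathcal H$ define a submersion on $W$: the former can be varied freely through
the first derivatives, and the latter through the second derivatives. Prescribing the set $I_0$ of
zero entries of $\lambda$ and the rank of $\mathcal H$ therefore divides $W$ into finitely many
submanifolds. Their normal spaces in $W$ are given by the variations of $\lambda_{I_0}$ and of the
restriction of $\mathcal H$ to its null space. Generically $j^2c$ is transversal to all of them.

Suppose that $\lambda\ge0$ and $\mathcal H\ge0$ at the given point. By transversality, there is a
curve through this point in $(j^2c)^{-1}(W)$ along which $\lambda_{I_0}$ has positive derivative, and
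the derivative of $\mathcal H$ is positive definite on the null space. We thus find a nearby pair
$x'\in X_k$, $u'\in U_k(x')$, with active set $I$, at which $\lambda>0$ and $\mathcal H>0$.

Then $u'$ is isolated in $U_k(x')$. Otherwise, let $w\ne0$ be a limit direction of admissible controls
tending to $u'$. We have $d_uc_I\,w\le0$, hence $d_uc_I\,w=0$ because $\lambda>0$. Since
$\lambda c_I\le0$ on $U_k(x')$, the Hessian is nonpositive at $w$, which is impossible. But
$u'\in\D_k$, and so $(H)$ fails.
\end{proof}

\begin{proof}[Proof of Lemma \ref{count}]
If we unwind the definitions, a failure of the lemma means that one of countably many finite systems of
equations has a solution. The equations are continuous in the datum and in the unknowns, and the
unknowns range over a $\sigma$-compact manifold. (In $c)$ we restrict them to the open set where the
two multipliers are independent.) So the data for which the lemma fails form a countable union of
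closed sets, and it is enough to show that the other data are dense.

We perturb $(c^k,f_k)$ for $k=N-1,\dots,0$ in turn, keeping the later steps fixed, so as to obtain
$b)$, $c)$ and
\begin{equation}\label{dim}
\dim A_k^q\le m-q\qquad\forall\,q\ge0,
\end{equation}
which contains $a)$. Both (\ref{dim}) and $b)$ hold for $k=N$. Assume them at time $k+1$.

If $(\lambda,(p_y))=0$, the rule is $(\alpha)$ and $b)$ forces $q=0$. This case contributes only
$\R^m\times\{0\}$. Otherwise, under either rule, $\lambda$, the $p_y$ and the prescribed values $z_y$
of $f_y$ are parametrized by countably many manifolds of dimension at most $|I|+ms-q$. Since
$(\lambda,(p_y))\ne0$, the equations $f_y=z_y$ and (\ref{A1}) are $ms+|I|+d$ independent conditions on
the $1$-jet of $(c,(f_y))$. By Theorem \ref{thom}, for generic $(c^k,f_k)$ their solutions form
manifolds of dimension at most
$$
(m+d)+(|I|+ms-q)-(ms+|I|+d)=m-q .
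$$
This proves (\ref{dim}). Requiring $p=0$ in (\ref{A2}) adds $m$ independent conditions and leaves
dimension at most $-q$, which proves $b)$.

For $c)$, take $q=0$ and add the $|I|-1$ parameters of a normalized $\lambda'$. Where $(\lambda',0)$
and $(\lambda,(p_y))$ are independent, the equation $\lambda'd_uc_I=0$ adds $d$ independent conditions.
The dimension is then at most $m+|I|-1-d<0$.
\end{proof}

\section{The Optimality of the Exponent}\label{opt}

We now build a tree of saddle points of the constraints in which the orders really add up. Each saddle
uses one state variable, and this makes the configuration stable under perturbation.

\begin{proof}[Proof of Theorem \ref{sharp}]
Write $K=K_N$. Define a binary tree $\T$ with integer labels $\kappa$ as follows. The root has label
$K$, and a node with label $1$ is a leaf. A node $\nu$ with label $\kappa\ge2$ is called {\em inner}.
Its children $\nu1,\nu2$ have labels
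$$
\lceil\kappa/2\rceil,\ \lfloor\kappa/2\rfloor\quad\text{if }s\ge2,\qquad\qquad
\kappa-1,\ 1\quad\text{if }s=1 .
$$
There are $K-1\le m$ inner nodes, and the height is $N'$. Set $b(\nu)=\kappa(\nu2)$. Then
$b(\nu i)\le b(\nu)$ whenever $\nu i$ is inner. We use only the last $N'$ steps. At the earlier ones
we take $f=0$ and the inactive constraint defined below. So we may assume $N=N'$.

\medskip
{\bf (The model datum).}
Let $\M$ be the sphere of radius $3$ in $\R^{d+1}$, and write $u=(v,v_{d+1})$ with $v\in\R^d$. Let
$$
Q(v)=v_1^2+4v_1v_2+v_2^2+\sum_{i=3}^d(i+1)v_i^2\ \ge\ |v|^2+4v_1v_2 .
$$
As a form on $\R^{d+1}$, $Q$ has simple eigenvalues. So it is a Morse function on $\M$, and its local
minima have value $-9$. Let $h$ be the sum of $Q$ and a small nonnegative bump, supported near the
south pole and positive at it. Then $h$ has the same two properties, and
\begin{equation}\label{pole}
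h(u)\le0,\quad v_1\le0,\quad v_2\le0\quad\Longrightarrow\quad u\text{ is the north pole.}
\end{equation}

Let $s\ge2$, so that $\T$ is part of the scenario tree. Assign to all the nodes points $o_\nu\in\R^m$,
far from each other. On the cube $|\xi|_\infty\le4$ write $x=o_\nu+\xi$. Index $K-1$ of the
coordinates of $\xi$ by the inner nodes. On the cube of an inner node $\nu$ we set, for $i=1,2$,
\begin{equation}\label{mod}
c=\xi_\nu+h(u),\qquad
f(x,u,i)=\begin{cases}o_{\nu i}+\xi+v_i\e_{\nu i}&\text{if $\nu i$ is inner,}\\
o_{\nu i}+v_i\e_1&\text{if $\nu i$ is a leaf,}\end{cases}
\end{equation}
where the $\e$'s are coordinate vectors. In all other cases $f(x,u,y)=o_{\nu y}+\xi$. At nodes which
are not inner we use the inactive constraint $c=h-\max h-1$. Extend these maps smoothly, with
$c^k=\chi_k(x)+h(u)$ and $\chi_k\le5$. For data near this model and initial states near the center $o$
of the root cube, every trajectory stays in the cubes. For a leaf $\mu$, let $L_\mu$ be the first
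coordinate of $\xi$ at time $N$ in the scenario $\mu1\cdots1$.

If $s=1$, the inner nodes form a chain, and we use (\ref{mod}) with $i=1$ as the datum. We attach to
each leaf $\nu i$ the fictitious state $o_{\nu i}+v_i\e_1$, which is not subject to perturbation, and
we set $L_{\nu i}=v_i$.

Given thresholds $\ell_\mu$, we can choose Lipschitz rewards such that, near $o$,
\begin{equation}\label{J}
J_0(x)=-\min_{\bu\in\bU(x)}\sum_{\mu\text{ leaf}}\pi_\mu(L_\mu-\ell_\mu)^+,\qquad\pi_\mu>0 .
\end{equation}
For $s=1$ these are running rewards. For $s\ge2$ we take $r_k=0$, $g=-(\xi_1-\ell_\mu)^+$ on the cube
of $\mu1\cdots1$, and $g=0$ on the other terminal cubes.

\medskip
{\bf (The adherence condition).}
Choose closed balls $X_k$ containing the cubes, such that $f_k$ maps $X_k\times\M\times\Y$ into the
interior of $X_{k+1}$. For data near the model, the critical points of $c^k(\cdot,x)$ are finitely
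many smooth functions of $x\in X_k$, with the same indices as those of $h$. So the compact set $\D_k$
has dimension at most $m<d$, and is nowhere dense. Moreover $c^k(\cdot,x)$ is negative at all its
local minima. Hence the open set $\{c^k(\cdot,x)<0\}$ is nonempty and dense in $U_k(x)$. This proves
$i)$.

\medskip
{\bf (Reduction to local problems).}
Fix $\sigma=10^{-4}/m$ and radii $\rho_0\ll\rho_0'\ll\rho_1\ll\rho'_1\ll\dots\ll\rho_N\ll\sigma$. The
neighborhood $\mathcal O$ of the model is chosen afterwards. At an inner node $\nu$ of time $k$ we
consider $|\xi|\le\rho_k$. We use $v$ as a coordinate near the north pole, translated by a smooth
function of $x$ so that the saddle point of $c(\cdot,x)$ is $v=0$. Put $\gamma_\nu(x)=c(0,x)$. For
$|v|\le\rho_k'$ the datum is still close to (\ref{mod}), $f$ is $2$-Lipschitz, and
\begin{equation}\label{taylor}
|c-\gamma_\nu-Q|\le\sigma|v|^2,\qquad |d_vc|\le C_d|v|,
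\end{equation}
where $C_d$ depends only on $d$.

For $\nu\in\T$, let $z_\nu(x)$ be the state reached from the initial state $x$ with $v=0$ at all inner
nodes. The map $x\mapsto(\gamma_\nu(z_\nu(x)))_{\nu\text{ inner}}$ is $C^1$-close to $(\xi_\nu)$. So it
has a zero $x^*$, which tends to $o$ as the datum tends to the model.

For small $t\ge0$ we define functions $\theta^t_\nu$ of the state at $\nu$. At a leaf $\mu$, let
$\theta_\mu^t$ be the least value of $L_\mu-\ell_\mu-t$ which the remaining controls, if any, can
achieve. We choose $\ell_\mu$ so that $\theta^0_\mu(z_\mu(x^*))=0$. At an inner node $\nu$ of time
$k$, let
$$
\psi_i^t(v,x)=\theta^t_{\nu i}(f(x,v,i)),\qquad
\theta_\nu^t(x)=\min\{c(v,x):\ |v|\le\rho_k',\ \psi_1^t\le0,\ \psi^t_2\le0\}.
$$
We claim that $\theta_\nu^t-\xi_\nu$ is $\sigma$-Lipschitz, with $\xi_1$ in place of $\xi_\nu$ at a
leaf, and that $\theta^t_\nu(o_\nu)\to0$ as $t\to0$ and the datum tends to the model. This is clear at
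the leaves. Assume it for the children of $\nu$. Then $\psi_i^t-v_i$ is $3\sigma$-Lipschitz in $v$, and
$\psi_i^t$ is $3$-Lipschitz in $x$. With $\mathbf 1=(1,1,0,\dots,0)$, it follows that
\begin{equation}\label{lower}
\psi_i^t(v-2a\mathbf 1,x)\le\psi_i^t(v,x)-a,\qquad a\ge0,\quad i=1,2 .
\end{equation}
Let $\beta=\max_i|\psi_i^t(0,x)|$, so that $\beta\ll\rho'_k$. The point $-2\beta\mathbf 1$ is
feasible, and $c-\gamma_\nu\le25\beta^2$ there. Every feasible $v$ has $v_1,v_2\le\beta+3\sigma|v|$,
and hence $c-\gamma_\nu\ge\frac12|v|^2-4\beta|v|$. Therefore
\begin{equation}\label{beta}
|\theta_\nu^t(x)-\gamma_\nu(x)|\le25\beta^2,\qquad|v|\le13\beta\ \text{ for every minimizer }v .
\end{equation}
If $v$ is a minimizer for $x$, then $v-6|x-x'|\mathbf 1$ is feasible for $x'$, by (\ref{lower}). Since
$|d_vc|\le C_d\rho_k'\ll\sigma$ and $d_xc$ is close to $\e_\nu$, the Lipschitz bound follows. Together
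with (\ref{beta}), this proves the claim. By (\ref{beta}) we also have $\theta_\nu^0(z_\nu(x^*))=0$
for all $\nu\in\T$.

Let $\theta^t$ be the function at the root. By construction, $\theta^t(x)\le0$ if and only if some
$\bu\in\bU(x)$, with $|v|\le\rho'_k$ at the inner nodes, gives $L_\mu\le\ell_\mu+t$ for all leaves.

The restriction on $v$ can be dropped. Consider the model, the initial state $o$, and an admissible
strategy with all $L_\mu\le0$. Suppose that an inner node has $\xi_\nu\ge0$ and a control other than
the north pole. By (\ref{pole}), $v_i>0$ for $i=1$ or $i=2$. Then $\nu i$ is either a leaf with
$L_{\nu i}>0$, or an inner node with $\xi_{\nu i}>0$, where the north pole is not admissible.
Repeating the argument, we reach a contradiction at a leaf. Starting from the root, we conclude that
all the inner controls are the north pole. By compactness, the restriction on $v$ is automatic for data
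near the model, $x$ near $o$ and $t$ small. So, with $\pi=\min\pi_\mu$, (\ref{J}) gives
\begin{equation}\label{alt}
\theta^0(x)\le0\ \Rightarrow\ J_0(x)=0,\qquad\theta^\var(x)>0\ \Rightarrow\ J_0(x)\le-\pi\var
\end{equation}
for $x$ near $x^*$ and small $\var>0$.

\medskip
{\bf (Addition of the orders).}
Let $\Delta_\nu=\theta_\nu^0-\theta_\nu^\var\ge0$. At a leaf $\Delta_\nu=\var$. We prove the following
by backward induction.

{\em For every inner node $\nu$ and $R\ge1$ there are constants $C$ and $a_\mu\ge0$, independent of
the datum, with this property. Let $\var$ be small, and let $z_\mu=z_\mu(x_\var)$ with
$|x_\var-x^*|=O(\var)$. Suppose that the descendants $\mu\neq\nu$ of $\nu$ in $\T$ satisfy
\begin{equation}\label{tune}
\theta_\mu^0(z_\mu)=-a_\mu\var^{b(\mu^-)}\ \text{ if $\mu$ is inner},\qquad
|\theta_\mu^0(z_\mu)|\le\var\ \text{ if $\mu$ is a leaf},
\end{equation}
where $\mu^-$ is the parent of $\mu$. Then $\Delta_\nu(x)\le C\var^{\kappa(\nu)}$ for
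$|x-z_\nu|\le R\var^{b(\nu)}$.}

Put $\delta=\var^{b(\nu)}$, and recall that $\delta\le\var^{b(\nu i)}$ for an inner child $\nu i$. If
$\nu2$ is inner, take $a_{\nu2}=0$ and apply the statement to $\nu2$ with $2R$. Whether $\nu2$ is inner
or a leaf, we get a constant $C_2\ge3R$ such that
$$
|\psi_2^t(0,x)|\le C_2\delta,\qquad t=0,\var .
$$
If $\kappa(\nu1)=\kappa(\nu2)$, we treat $\nu1$ in the same way. Then (\ref{beta}) gives
$\Delta_\nu(x)=O(\delta^2)$, as required.

Suppose that $\kappa(\nu1)>\kappa(\nu2)$, so that $\nu1$ is inner. Take $a_{\nu1}=C_2/\sigma$ and
$\eta=a_{\nu1}\delta$. Apply the statement to $\nu1$ with $2R+28a_{\nu1}$. It gives
$$
0\le\psi_1^0(v,x)-\psi_1^\var(v,x)\le\zeta:=C_1\var^{\kappa(\nu1)}\qquad\text{for }|v|\le14\eta .
$$
Since $\zeta=o(\eta)$, for small $\var$ we have
$$
|\psi_1^\var(0,x)+\eta|\le2\sigma\eta,\qquad|\psi_2^t(0,x)|\le\sigma\eta\quad(t=0,\var).
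$$
Let $v$ be a minimizer for $\theta_\nu^\var(x)$. By (\ref{beta}), $|v|\le14\eta$. The point
$0.9\,\eta\,(1,-2,0,\dots,0)$ is feasible, and $Q=-2.43\,\eta^2$ there. Hence
$$
4v_1v_2\le c(v,x)-\gamma_\nu(x)\le-2\eta^2,
$$
so $|v_2|\ge\eta/28$. Feasibility gives $v_2\le43\sigma\eta$, and therefore $v_2\le-\eta/28$. It
follows that
$$
\psi_2^0(v,x)\le v_2+43\sigma\eta<0,\qquad\psi_1^0(v,x)\le\zeta .
$$
By (\ref{lower}), $v-2\zeta\mathbf 1$ is feasible for $\theta_\nu^0(x)$. By (\ref{taylor}),
$\Delta_\nu(x)=O(\eta\zeta)=O(\var^{\kappa(\nu)})$. This completes the induction.

\medskip
{\bf (Conclusion).}
Take the constants $C$ and $a=(a_\mu)$ given by the root and $R=1$. The map
$x\mapsto(\theta^0_\mu(z_\mu(x)))_{\mu\text{ inner}}$ vanishes at $x^*$, and differs from $(\xi_\mu)$
by a $\frac12$-Lipschitz map. By the contraction principle there is $x_\var$, with
$|x_\var-x^*|\le2|a|\var$, which satisfies $\theta^0(x_\var)=0$ and the equalities in (\ref{tune}).

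For a leaf $\mu$, the map $z_\mu$ is constant in the model. Since $a$ does not depend on the datum, we
can shrink $\mathcal O$ so that $\theta_\mu^0\circ z_\mu$ has Lipschitz constant at most $1/(2|a|+1)$.
Then the inequalities in (\ref{tune}) hold too, and so $\theta^\var(x_\var)\ge-C\var^K$.

Let $x'_\var$ be obtained by adding $2(C+1)\var^K$ to the coordinate of $x_\var$ indexed by the root.
Then $\theta^\var(x_\var')>0$, and (\ref{alt}) gives
$$
J_0(x_\var)-J_0(x'_\var)\ge\pi\var,\qquad|x_\var-x'_\var|=2(C+1)\var^K .
$$
This proves $ii)$.
\end{proof}

\section{An Example with Continuous Admissible Sets}\label{ex}

Condition $(H)$ implies that $U_k(x)$ is the closure of $\{c^k(\cdot,x)<0\}$, and hence that $U_k$ is
$d_H$-continuous. This weaker property is not enough for Theorem \ref{value}. With it, the exponent can
be exponentially small in $m$, even without disturbances.

\begin{prop}
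Let $s=1$ and $m=N=2l-1$. Let each $\M_k$ be a circle, with $j_k=1$ for even $k$ and $j_k=2$ for odd
$k$. There are balls $X_k$ and a nonempty open set of data with the following properties. The dynamics
maps $X_k$ into $X_{k+1}$. For $x\in X_k$, the set $U_k(x)$ is nonempty and is the closure of
$\{c^k(\cdot,x)<0\}$. For some Lipschitz $g$, and $r_k=0$, the function $J_0$ is not locally H\"older
continuous with any exponent larger than $2^{-l}$.
\end{prop}

\begin{proof}
Write $x=(x^0,\dots,x^{m-1})$, with indices modulo $m$, and $u\in\R/2\pi\mathbb Z$. Let
$\chi(t)=\frac12\tanh2t$ and $a(u)=1+\sin u-\cos u$. The function $a$ vanishes only at $0$ and
$-\pi/2$, and is positive on $(0,\pi]$. Let $h$ be a Morse function with $h=-u^2$ near $0$,
$h(-\pi/2)>1$, and all local minima below $-1$. The model datum is $f_k=x+a(u)\e_{k+1}$, with
$$
c^k=\chi(x^k)+h(u)\quad(k\text{ even}),\qquad c^k_\pm=\pm\chi(x^k)-\sin u\quad(k\text{ odd}).
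$$
Choose balls centered at $0$, each mapped with a margin into the next. For even $k$, the constraint is
negative at its local minima. For odd $k$, both constraints are negative at $\pi/2$, and their
$u$-derivatives are nonzero and of the same sign wherever one of them vanishes. These facts persist
under perturbation, and they give the assertions on $U_k$.

Consider the trajectories on which $c^k=\partial_uc^k=0$ for even $k$, and $c_+^k=c_-^k=0$ for odd $k$.
These are $2m$ equations for the initial state and the $m$ controls. In the model, zero is a
nondegenerate solution. So a nearby datum has a solution close to zero. Let $x^*$ be its initial state
and $\ell$ its final coordinate $x^0$. Put $g=-|x^0-\ell|$, so that $J_0(x^*)=0$.

In the model, an admissible trajectory from $0$ which ends with $x^0=0$ has all its controls equal to
zero, as we see by reading the constraints backward. By compactness, for nearby data, an admissible
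trajectory from $x^*+\delta\e_0$, with $\delta>0$ small, either loses a fixed positive amount or stays
close to the trajectory of $x^*$. In the second case let $\xi_k$ and $w_k$ be the deviations of the
state and of the control. With $\sigma$ as small as we wish,
$$
\xi_{k+1}=\xi_k+w_k\e_{k+1}+O\big(\sigma(|\xi_k|+|w_k|)\big),
$$
and admissibility gives
$$
w_k^2\ge\xi_k^k-\sigma(|\xi_k|+w_k^2)\quad(k\text{ even}),\qquad
w_k\ge|\xi^k_k|-\sigma(|\xi_k|+|w_k|)\quad(k\text{ odd}).
$$
Suppose that $k$ is even and $\xi_k^k\ge|\xi_k|/4$, as is the case for $k=0$. Then
$w_k^2\ge|\xi_k|/8$, and so $\xi_{k+1}=w_k\e_{k+1}+O(\sigma|w_k|)$. If $k+1<N$, the next constraints
give $w_{k+1}\ge|w_k|/2$. Hence $\xi^{k+2}_{k+2}\ge|\xi_{k+2}|/4$ and $|\xi_{k+2}|\ge|w_k|/4$. Each of
the $l$ even steps thus takes a square root, and $|\xi_N^0|\ge C^{-1}\delta^{2^{-l}}$. Therefore
$J_0(x^*+\delta\e_0)\le-C^{-1}\delta^{2^{-l}}$.
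\end{proof}

\end{document}
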